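# Incremental Projection Learning with Minimum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental projection learning (IPL) of Sugiyama and Ogawa reproduces batch projection learning under arbitrarily correlated, possibly singular noise, but each update reads all earlier sample values. This paper determines how much of those values must be kept. Given the noise covariance and a tolerance $\kappa\ge1$, we construct an incremental method that has the bias of batch learning and at most $\kappa$ times its variance, at every step and for all inputs. For $\kappa=1$ it returns the batch result itself. It stores the current result, plus one number for each canonical correlation above $\sqrt{1-1/\kappa}$ between the residuals and the future noise. As long as the target is not known exactly, no differentiable learner with the same guarantee can store fewer numbers at any step. For exact learning, we also find the minimum memory when input-dependent quantities are counted. For fractional noise of order $\delta$, the memory needed after $m$ examples is $m$ when $\kappa=1$. For a finite-dimensional model it is logarithmic in $m$, with an explicit constant, when $1<\kappa<\sec^2\pi\delta$. For larger $\kappa$ the current result alone suffices.

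**Keywords**

Incremental learning; Projection learning; Correlated noise; Canonical correlation; Minimum memory; Long-memory process

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $H$, $G$ | Hilbert spaces for the target and for the noise |
| $\psi_i$, $\phi_i$ | sampling function in $H$, and its counterpart in $G$ |
| $A_m$, $T_m$ | sampling operators on $H$ and on $G$ |
| $Q_m$ | covariance matrix of the first $m$ noise terms |
| $\mathcal R(\cdot)$, $\mathcal N(\cdot)$, $\dagger$ | range, null space, Moore–Penrose inverse |
| $P_S$, $P_m$ | orthogonal projections onto $S$ and onto $\mathcal R(A_m^*)$ |
| $g\otimes\overline v$ | the operator $\omega\mapsto\langle\omega,v\rangle g$ |
| $f_m$, $\hat f_m$ | batch and incremental learning results |
| $Z_m$ | residual space |
| $B_m$ | orthogonal complement of the future noise |
| $D_m$, $S_m$ | discarded and stored subspaces |
| $r_m$, $\ell_m$, $k_m$ | dimensions of $\mathcal R(A_m^*)$, $Z_m$, $S_m$ |

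## 1 Introduction

A learner that receives examples one at a time should be able to improve its result without returning to the old examples. With uncorrelated noise, recursive least squares does this (Plackett, 1950). With correlated noise, old residuals carry information about noise that is still to come, and discarding them costs accuracy later.

Sugiyama and Ogawa (2001, Theorem 2) gave an update that agrees exactly with batch projection learning. It allows any noise covariance and linearly dependent sampling functions. However, it uses the whole vector of past sample values. Updates of similar generality are known for the general linear model (Jammalamadaka & Sengupta, 1999, 2007). Recursions of bounded size are available for special noise models, notably those in state-space form (Blum, 1966; de Jong, 1991; Sengupta, 2004).

Several authors have asked what must be stored. Linear sufficiency describes the lossless compressions of one batch (Baksalary & Kala, 1981; Markiewicz & Puntanen, 2018). Li (2004) characterized when a linear minimum mean square error estimator is recursive, and studied estimators that are optimal within a recursive class. Alvarez (2026) found the exact state dimension of ordinary ridge regression. Song (2026) found the order of the state dimension needed to forecast a fractional process. To our knowledge, no earlier result gives the least memory with which a learner stays within a prescribed factor of batch learning under general noise.

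The closest mathematical antecedents are in system theory. Akaike (1975) related state dimension to the canonical correlations between past and future. Dewilde and van der Veen (1993) extended the theorem of Adamjan, Arov and Krein (1971) to time-varying systems. They showed that the order needed to approximate a given system in Hankel norm is a count of singular values at each time. We borrow this point of view, together with the use of maximal semidefinite subspaces (Ball & Helton, 1983). Our problem differs in three ways. The map to be approximated depends on inputs that have not yet arrived, its bias must be preserved exactly, and the error is a ratio of variances.

In this paper, we replace the vector of past sample values in IPL by a summary of the smallest possible dimension. We do so for every tolerance, exact learning included. Section 2 sets up the problem. Section 3 states the method and its optimality, and Section 4 gives the proofs. Section 5 evaluates the memory in two examples. The lemmas are proved in the Appendix.

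## 2 Formulation of the incremental learning problem

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $H\ne\{0\}$ be a Hilbert space over $\mathbb K$. Inner products are linear in the first argument. A target $f\in H$ is observed through

$$y_i=\langle f,\psi_i\rangle+\sigma n_i,\qquad i=1,2,\dots\tag{1}$$

The pair $(\psi_i,y_i)$ arrives at time $i$. If $H$ has a reproducing kernel $K$ and $\psi_i=K(\cdot,x_i)$, then $\langle f,\psi_i\rangle=f(x_i)$.

We allow the $\psi_i$ to be arbitrary elements of $H$, as the IPL formulas do. Our method therefore applies to every kernel. Our lower bounds concern learners that accept all sampling functions. For the linear kernel on $\mathbb K^\mu$, this just means all inputs.

The $n_i$ have mean zero and finite variances. The covariances $E(n_i\overline{n_j})$ are known for all $i,j$ and are otherwise unrestricted. The noise level $\sigma>0$ is unknown. Write $y^{(m)}=(y_1,\dots,y_m)^\top$, and similarly for other sequences. Put

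$$A_mf=(\langle f,\psi_i\rangle)_{i\le m},\qquad Q_m=(E\,n_i\overline{n_j})_{i,j\le m},\qquad r_m=\operatorname{rank}A_m .$$

**Definition 1 (Incremental learner).** An incremental learner has states $z_m\in\mathbb K^{d_m}$, with $d_0=0$, and results $\hat f_m\in H$, given by

$$z_m=\Phi_m(z_{m-1},y_m),\qquad \hat f_m=\Psi_m(z_m).\tag{2}$$

The maps $\Phi_m,\Psi_m$ are differentiable over $\mathbb K$. These maps and $d_m$ may depend in any way on $\psi_1,\dots,\psi_m$ and on the covariance of $(n_i)_{i\ge1}$. We call $d_m$ the *memory* at time $m$.

Thus $d_m$ counts the stored numbers that depend on the sample values. It does not count coefficients that are shared by all targets observed at the same inputs. Those are counted in Section 3.3. IPL stores $y^{(m)}$, so its memory is at least $m$.

## 3 Incremental learning with minimum memory

### 3.1 Learning criterion

Projection learning (Ogawa, 1987) returns $f_m=X_my^{(m)}$, where the linear operator $X_m$ minimizes

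$$J[X]=E\|Xn^{(m)}\|^2\quad\text{subject to}\quad XA_m=P_m .$$

Let $J_m$ be the minimum. The generalization error of $f_m$ is $\|f-P_mf\|^2+\sigma^2J_m$, and we use its second term as the benchmark.

**Definition 2 (Accuracy).** Let $1\le\kappa<\infty$. A learner is *$\kappa$-accurate* if

$$E\|\hat f_m-P_mf\|^2\le\kappa\sigma^2J_m\tag{3}$$

for all sequences $(\psi_i)$, all $m$, all $f\in H$ and all $\sigma>0$.

### 3.2 The update and its optimality

It is convenient to represent the noise in the same way as the signal. Let $\phi_i=\overline{n_i}$, and let $G$ be the closed span of the $\phi_i$ in $L^2$. Define $T_m\omega=(\langle\omega,\phi_i\rangle)_{i\le m}$ for $\omega\in G$. Then

$$T_mT_m^*=Q_m,\qquad J[X]=\|XT_m\|_{\rm HS}^2,$$

where HS denotes the Hilbert–Schmidt norm. Also, $n^{(m)}\in\mathcal R(T_m)$ almost surely. Put

$$Z_m=T_m^*\mathcal N(A_m^*),\qquad B_m=\{\omega\in G:\langle\omega,\phi_i\rangle=0\text{ for all }i>m\},\qquad \ell_m=\dim Z_m .$$

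The space $Z_m$ represents the residuals, that is, the linear combinations of $y_1,\dots,y_m$ that do not involve $f$. The space $B_m^\perp$ represents the future noise.

Let $\rho_{m,1}\ge\dots\ge\rho_{m,\ell_m}$ be the singular values of $P_{B_m^\perp}$ restricted to $Z_m$. These are the canonical correlations between the residuals and the future noise. Define

$$k_m=\#\{j:\rho_{m,j}^2>1-1/\kappa\}.\tag{4}$$

For a matrix description, let $C_m=T_mP_{B_m}T_m^*$. This is the error covariance of the best linear estimate of $n^{(m)}$ from the later noise. Then $k_m$ is the number of positive eigenvalues of the form $Q_m-\kappa C_m$ on $\mathcal N(A_m^*)$.

Call a subspace $D\subset B_m$ *admissible at time $m$* if

$$\|\omega\|^2\le\kappa\|P_{Z_m}\omega\|^2\qquad\text{for all }\omega\in D.\tag{5}$$

**Lemma 1.**

(i) $B_m\subset B_{m+1}$ and $Z_m\subset Z_{m+1}$. Both dimensions start from zero and grow by at most one per step. If $\psi_{m+1}\notin\mathcal R(A_m^*)$, then $Z_{m+1}=Z_m$.

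(ii) $T_m\omega\in\mathcal R(A_m)$ if and only if $\omega\perp Z_m$. The space $\mathcal R(A_m)+\mathcal R(T_m)$ is the direct sum of $\mathcal R(A_m)$ and $T_mZ_m$, and has dimension $r_m+\ell_m$.

(iii) If $XA_m=P_m$, then $XT_mP_{Z_m^\perp}=X_mT_m$.

**Lemma 2.** A subspace admissible at time $m$ is admissible at time $m+1$. Every subspace admissible at time $m$ is contained in one of dimension exactly $\ell_m-k_m$. This dimension grows by at most two per step.

Starting from $D_0=\{0\}$, we can therefore choose successively

$$D_0\subset D_1\subset\cdots,\qquad D_m\text{ admissible at time }m,\qquad \dim D_m=\ell_m-k_m .$$

The proof of Lemma 2 gives an explicit choice, which uses only $\psi_1,\dots,\psi_m$ and the noise covariance. Put $S_m=Z_m\cap D_m^\perp$.

The learner stores $\hat f_m\in\mathcal R(A_m^*)$ and $b_m\in S_m$, both initially zero. Its coefficients involve operators $L_m:G\to\mathcal R(A_m^*)$, with $L_0=0$. To pass from $m$ to $m+1$, set

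$$\tilde\psi=\psi_{m+1}-P_m\psi_{m+1},\qquad v=\phi_{m+1}-L_m^*\psi_{m+1}-P_{S_m}\phi_{m+1},$$

and define $\eta$ and $\zeta$ as follows.

(a) When $\tilde\psi\ne0$, let $\eta=0$ and $\zeta=\tilde\psi/\|\tilde\psi\|^2$.

(b) When $\tilde\psi=0$, let $\eta=v/\|v\|^2$ (or $\eta=0$ if $v=0$) and $\zeta=-L_m\eta$.

Finally, set

$$S'=S_m+\mathbb K\eta,\qquad L'=L_m+\zeta\otimes\overline v,\qquad \Gamma=(P_{S'}P_{D_{m+1}})^\dagger,\qquad L_{m+1}=L'(I-\Gamma).$$

None of these coefficients depends on the sample values.

**Theorem 1 (Incremental projection learning with minimum memory).** *Let*

$$\begin{aligned}
\beta&=y_{m+1}-\langle\hat f_m,\psi_{m+1}\rangle-\langle b_m,\phi_{m+1}\rangle,\\
\hat f_{m+1}&=\hat f_m+\beta\zeta-L'\Gamma(b_m+\beta\eta),\\
b_{m+1}&=P_{S_{m+1}}(b_m+\beta\eta).
\end{aligned}\tag{6}$$

*This learner has memory $r_m+k_m$. Its result is a linear function $\hat f_m=\hat X_my^{(m)}$ satisfying*

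$$\hat X_mA_m=P_m,\qquad \hat X_mQ_m\hat X_m^*\le\kappa\,X_mQ_mX_m^*\tag{7}$$

*for every $m$. In particular, it is $\kappa$-accurate. If $\kappa=1$, then $L'\Gamma=0$ and $\hat f_m=f_m$ almost surely. Given the coefficients, (6) takes $O(r_m+k_m+1)$ operations.*

For $\kappa=1$, (6) has the form $f_{m+1}=f_m+\beta\zeta$ of IPL, with $k_m$ numbers in place of $y^{(m)}$. For $\kappa>1$, information may be discarded at every step, yet the factor in (7) does not grow with $m$.

The coefficients at time $m$ involve only the span of the $\psi_i$ and the span of the $\phi_i$ and $P_{B_m}\phi_i$, for $i\le m$. They can thus be computed from $A_mA_m^*$, $Q_m$, $C_m$ and the previous coefficients, by linear algebra in dimension $O(m)$. Theorem 1 claims no saving in that part of the work.

We say that the target is *determined* at time $m$ if $A_mh\in\mathcal R(Q_m)$ implies $h=0$. This is equivalent to $P_m=I$ and $J_m=0$, so that $f_m=f$ almost surely. It never happens when $Q_m$ is nonsingular or $H$ is infinite dimensional.

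**Theorem 2 (Optimality).** *For every $\kappa$-accurate incremental learner, every $m$, and all $\psi_1,\dots,\psi_m$ for which the target is not determined,*

$$d_m\ge r_m+k_m.\tag{8}$$

Once the target is determined, a learner can keep $f_m$ and ignore everything else. Memory $r_m$ is then sufficient, and it is necessary by Lemma 4 below. The minimum memory is therefore known in every case. A single learner attains it at all times and for all inputs.

Let $\rho^0_{m,j}$ and $k^0_m$ be defined like $\rho_{m,j}$ and $k_m$, with $\mathcal R(T_m^*)$ in place of $Z_m$. Correlations with an index beyond the dimension are taken to be zero. These quantities depend only on the noise. Since $Z_m$ has codimension at most $r_m$ in $\mathcal R(T_m^*)$, interlacing gives

$$k_m^0-r_m\le k_m\le k_m^0.\tag{9}$$

Equality holds on the right when $A_m=0$. Theorems 1 and 2 now give the following.

**Corollary 1.** *Let $k\ge0$ be an integer. There is a $\kappa$-accurate learner with $d_m\le r_m+k$ for all inputs and all $m$ if and only if*

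$$\kappa\Bigl(1-\sup_m(\rho^0_{m,k+1})^2\Bigr)\ge1 .$$

For $k=0$, the learner of Theorem 1 keeps nothing but its current result. Consider nonzero stationary noise. Helson and Szegő (1960) proved that the maximal correlation between past and future is below one exactly when the spectral measure has a density $\exp(u+\tilde v)$. Here $u,v$ are real and bounded, $\|v\|_\infty<\pi/2$, and $\tilde v$ is the conjugate function. Their condition thus characterizes the stationary noises under which the current result alone suffices to stay within a constant factor of batch learning.

Unlike IPL, Theorem 1 uses the covariances of future noise. No saving is possible without some such knowledge.

**Corollary 2.** *Suppose a learner knows only $Q_m$ at time $m$ and is $\kappa$-accurate for every noise sequence. Unless the target is determined, $d_m\ge r_m+\ell_m$. This equals $m$ when $Q_m$ is nonsingular.*

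Indeed, the noise may continue with $n_{m+i}=n_i$. All $\rho_{m,j}$ then equal one, and Theorem 2 applies.

### 3.3 Counting the inputs as well

We now count every stored number that depends on the examples. Only coefficients determined by the noise covariance remain free. Let $H=\mathbb R^\mu$, let all $Q_m$ be nonsingular, and let $p_m$ be the rank of $(E\,n_in_j)_{i\le m<j}$.

**Theorem 3.** *The results $f_m$ can be computed exactly by a recursion whose state at time $m$ consists of*

$$\frac{\mu(\mu+3)}2+(\mu+1)p_m\tag{10}$$

*real numbers. Conversely, let $m\ge\mu+p_m$, and encode $(\psi_i,y_i)_{i\le m}$ by a continuous map into $\mathbb R^d$. If every $f_M$ with $M>m$ is a function of the code and the later examples, then $d$ is at least (10).*

The recursion is the classical device of filtering the regressors together with the observations (see de Jong, 1991), applied in Akaike's predictor space. The converse extends the count of Alvarez (2026) to correlated noise, and follows that paper in using invariance of domain.

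## 4 Proofs of Theorem 1, Theorem 2 and Theorem 3

Three further lemmas are needed.

**Lemma 3.** Let $D$ be admissible at time $m$, and let $S=Z_m\cap D^\perp$. Then $P_{Z_m}$ is injective on $D$, and $Z_m=P_{Z_m}D\oplus S$. If $XA_m=P_m$ and $XT_m$ vanishes on $D+S$, then $XQ_mX^*\le\kappa X_mQ_mX_m^*$. If moreover $\kappa=1$, then $XT_m=X_mT_m$.

For a general learner, let $\hat X_m$ and $Y_m$ be the derivatives at $y^{(m)}=0$ of the maps $y^{(m)}\mapsto\hat f_m$ and $y^{(m)}\mapsto z_m$.

**Lemma 4.** A $\kappa$-accurate learner satisfies $\hat X_mA_m=P_m$, $J[\hat X_m]\le\kappa J_m$ and $d_m\ge r_m$. If $Y_mu=0$, then $\hat X_M(u,0,\dots,0)=0$ for all $M\ge m$ and all later sampling functions.

**Lemma 5.** Let the learner be $\kappa$-accurate. Suppose that $Y_mu=0$ and $u=A_mg+T_m\varepsilon$, where $0\ne g\in H$ and $\varepsilon\in G$. Then $u=T_m\omega$ for some $\omega\in B_m$ with $\|\omega\|^2\le\kappa\|\varepsilon\|^2$.

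**(Proof of Theorem 1)** The recursion is linear in the sample values. We show by induction that, for all $f\in H$ and $\omega\in G$, the values $y_i=\langle f,\psi_i\rangle+\langle\omega,\phi_i\rangle$ give

$$\hat f_m=P_mf+L_m\omega,\qquad b_m=P_{S_m}\omega,\qquad L_m(D_m+S_m)=\{0\}.\tag{11}$$

This is clear for $m=0$. Assume it for $m$. Substitution in (6) gives

$$\beta=\langle f,\tilde\psi\rangle+\langle\omega,v\rangle.\tag{12}$$

Since $\phi_{m+1}\perp D_m$, the last part of (11) implies $v\perp D_m+S_m$.

We first claim that

$$S'=Z_{m+1}\cap D_m^\perp.\tag{13}$$

In case (a), this follows from Lemma 1(i). In case (b), write $\beta=\langle y^{(m+1)},w\rangle$. The last entry of $w$ is one, and (12) shows that $A_{m+1}^*w=0$ and $T_{m+1}^*w=v$. Hence $Z_{m+1}=Z_m+\mathbb Kv$, and (13) follows from $v\perp D_m$.

In both cases, (12) and the definitions of $\zeta$ and $\eta$ give

$$\hat f_m+\beta\zeta=P_{m+1}f+L'\omega,\qquad b_m+\beta\eta=P_{S'}\omega,\qquad L'(D_m+S')=\{0\}.\tag{14}$$

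Next we identify $\Gamma$. Lemma 3, applied to $D_m$ at time $m+1$, gives $Z_{m+1}=P_{Z_{m+1}}D_m\oplus S'$. If $\chi\in D_{m+1}$ and $P_{S'}\chi=0$, then $P_{Z_{m+1}}\chi\in P_{Z_{m+1}}D_m$. Since $P_{Z_{m+1}}$ is injective on $D_{m+1}$, this forces $\chi\in D_m$.

Therefore the orthogonal complement of the null space of $P_{S'}P_{D_{m+1}}$ is $\Delta=D_{m+1}\ominus D_m$. The range of this operator is $S'\ominus S_{m+1}$, because $S_{m+1}=S'\cap D_{m+1}^\perp$. It follows that

$$\Gamma=\Gamma P_{S'},\qquad \mathcal R(\Gamma)=\Delta,\qquad \Gamma=I\text{ on }\Delta,\qquad \Gamma=0\text{ on }D_m+S_{m+1}.$$

Together with (14), these identities prove (11) for $m+1$.

By (11), $\hat X_mA_m=P_m$ and $\hat X_mT_m=L_m$. Lemma 3 yields (7) and $\dim S_m=k_m$. Taking traces in (7) gives (3).

If $\kappa=1$, Lemma 3 also gives $\hat X_mT_m=X_mT_m$, so $\hat f_m=f_m$ almost surely. In that case admissible subspaces lie in the residual space. Thus $\Delta\subset Z_{m+1}=D_m\oplus S'$, and $L'\Gamma=0$ by (14).

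For the operation count, store $\hat f_m$ and $b_m$ in orthonormal coordinates. Forming $\beta$ and the two vectors in (14) takes linear time. By Lemma 2, $\dim\Delta\le2$. Hence $L'\Gamma$ has rank at most two, and coordinates of $b_{m+1}$ are obtained by at most two Householder reflections and the deletion of at most two entries. ■

**(Proof of Theorem 2)** Let $U=\mathcal N(Y_m)\cap(\mathcal R(A_m)+\mathcal R(T_m))$. By Lemma 1(ii),

$$\dim U\ge r_m+\ell_m-d_m.\tag{15}$$

Take $u\in U$, and write $u=A_mg+T_me$ with $e\in Z_m$. Since the target is not determined, there are $h\ne0$ and $\chi\in G$ with $A_mh=T_m\chi$. For all small $\tau>0$,

$$u=A_m(g+\tau h)+T_m(e-\tau\chi),\qquad g+\tau h\ne0 .$$

Lemma 5 gives $\omega\in B_m$ with $T_m\omega=u$ and $\|\omega\|^2\le\kappa\|e-\tau\chi\|^2$. The operator $T_m$ is injective on $B_m$, because the $\phi_i$ span a dense subspace of $G$. So $\omega$ does not depend on $\tau$, and $\|\omega\|^2\le\kappa\|e\|^2$.

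Since $T_m(\omega-e)\in\mathcal R(A_m)$, Lemma 1(ii) shows that $e=P_{Z_m}\omega$. Thus the preimage of $U$ in $B_m$ is admissible and has the same dimension as $U$. Lemma 2 gives $\dim U\le\ell_m-k_m$. With (15), this proves (8). ■

**(Proof of Theorem 3)** Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of $\phi_1,\phi_2,\dots$. Let $O_m$ be the projection of $B_m^\perp$ onto $\mathcal R(T_m^*)$. Then $\dim O_m=p_m$ and $O_{m+1}\subset O_m\oplus\mathbb Re_{m+1}$.

For each of the $\mu+1$ columns $u$ of $[A_m,y^{(m)}]$, put $\hat u=T_m^*Q_m^{-1}u$ and store $P_{O_m}\hat u$. When an entry $u_{m+1}$ is appended, $\hat u$ becomes $\hat u+\nu e_{m+1}$, where

$$\nu=\frac{u_{m+1}-\langle P_{O_m}\hat u,\phi_{m+1}\rangle}{\langle e_{m+1},\phi_{m+1}\rangle}.$$

The new stored vector is $P_{O_{m+1}}(P_{O_m}\hat u+\nu e_{m+1})$.

Store also $V=A_m^\top Q_m^{-1}A_m$ and $c=A_m^\top Q_m^{-1}y^{(m)}$. Their entries are inner products of the vectors $\hat u$, so they are updated by adding products of the numbers $\nu$. The Gauss–Markov formula $f_m=V^\dagger c$ completes the recursion, and its state has size (10).

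For the converse, use an orthonormal basis of $\mathcal R(T_m^*)$ that begins with a basis of $O_m$. The map $u\mapsto\hat u$ turns $[A_m,y^{(m)}]$ bijectively into two blocks $[A',y']$ and $[A'',y'']$, with $p_m$ and $m-p_m$ rows. Consider the histories with $A',y'$ arbitrary and

$$A''=\begin{pmatrix}R\\0\end{pmatrix},\qquad y''=\begin{pmatrix}s\\0\end{pmatrix},$$

where $R$ is a symmetric positive definite $\mu\times\mu$ matrix and $s\in\mathbb R^\mu$. They are parametrized by an open subset of a Euclidean space of dimension (10).

Choose $M>m$ so that the projections of $\phi_{m+1},\dots,\phi_M$ span $O_m$. Block elimination in $Q_M$ shows that $f_M$ minimizes

$$\|y'-A'\theta\|^2+\|y''-A''\theta\|^2+\|w-W\theta-\Xi(y'-A'\theta)\|^2$$

over $\theta$. Here $[W,w]$ is a fixed invertible transform of the later examples, and $\Xi$ is a fixed injective matrix. With $\tilde W=W-\Xi A'$,

$$f_M=(V+\tilde W^\top\tilde W)^{-1}\bigl(c+\tilde W^\top(w-\Xi y')\bigr).$$

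This function of $(W,w)$ identifies the history:

- The coefficient of $w$ vanishes only at $W=\Xi A'$, which determines $A'$.
- For small $\tilde W$, that coefficient is $V^{-1}\tilde W^\top+O(\|\tilde W\|^3)$, which determines $V$ and hence $R$.
- The value at $\tilde W=0$ determines $c$. The remaining values then determine $\Xi y'$, and hence $y'$ and $s$.

So the code is a continuous injection on the open parameter set. Invariance of domain gives the bound on $d$. ■

## 5 Examples

### 5.1 The best current estimate may be the wrong thing to keep

Let $H=\mathbb R$, $\psi_1=1$ and $\psi_2=0$. Let $n_1,n_2,n_4,n_5,\dots$ be uncorrelated with unit variance, and let $n_3=n_1+n_2$.

The batch result after two examples is $f_2=y_1$. If $\psi_3=0$, then $f_3=y_1+y_2-y_3=f$ has no error. An unbiased linear learner that kept only $f_2$ now has variance at least $\sigma^2/2$, so it is not $\kappa$-accurate for any $\kappa$.

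Here $Z_2=\mathbb R\phi_2$ and $B_2=\mathbb R(\phi_1-\phi_2)$. For $\kappa=2$, the update (6) gives $\hat f_2=y_1+y_2$, and $k_m=0$ for all $m$. By accepting twice the variance at time two, the learner stays within a factor of two for all later inputs while storing a single number.

### 5.2 Fractional noise

Let $0<|\delta|<1/2$, and let the noise be stationary with spectral density $|1-e^{i\theta}|^{-2\delta}$ (Hosking, 1981). For $1<\kappa<\sec^2\pi\delta$, put

$$c(\delta,\kappa)=\frac1{\pi^2}\operatorname{arccosh}\Bigl(|\sin\pi\delta|\sqrt{\frac{\kappa}{\kappa-1}}\Bigr).$$

**Lemma 6.** For $1\le j\le m$, we have $0<\rho^0_{m,j}\le|\sin\pi\delta|$. For $1<\kappa<\sec^2\pi\delta$, we have $k_m^0/\log m\to c(\delta,\kappa)$.

**Lemma 7.** Let $\kappa>1$ and $M\ge2$. There is a real stationary covariance with nonsingular matrices $\tilde Q_m$ and ranks $\tilde p_m=O_{\delta,\kappa}(\log M)$ such that

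$$\kappa^{-1/2}Q_m\le\tilde Q_m\le\kappa^{1/2}Q_m\qquad(m\le M).$$

**Theorem 4.** *Under fractional noise, the minimum memory of a $\kappa$-accurate learner is as follows.*

*(a) If $\kappa=1$, it is $m$ for all inputs.*

*(b) If $1<\kappa<\sec^2\pi\delta$ and $\dim H<\infty$, it is $(c(\delta,\kappa)+o(1))\log m$, uniformly in the inputs.*

*(c) If $\kappa\ge\sec^2\pi\delta$, it is $r_m$ for all inputs.*

*Moreover, let $H=\mathbb R^\mu$ and $\kappa>1$, and count storage as in Section 3.3. Then (3) can be achieved for all $m\le M$ with $\mu(\mu+3)/2+O_{\delta,\kappa}(\mu\log M)$ numbers.*

**(Proof of Theorem 4)** Each $Q_m$ is nonsingular, so the minimum memory is $r_m+k_m$. By Lemma 6, $P_{B_m^\perp}$ is injective on $\mathcal R(T_m^*)$. For $\kappa=1$, this gives $k_m=\ell_m=m-r_m$, which is (a). Parts (b) and (c) follow from Lemma 6 and (9).

For the last statement, run the recursion of Theorem 3 with the covariance of Lemma 7. Let $\tilde X_m$ be the resulting operator, and let $\tilde J$ be the variance functional of $\tilde Q_m$. Then $\tilde X_mA_m=P_m$, and

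$$J[\tilde X_m]\le\kappa^{1/2}\tilde J[\tilde X_m]\le\kappa^{1/2}\tilde J[X_m]\le\kappa J_m.\qquad■$$

For $\delta=0.4$, allowing one percent more variance reduces the memory from $m$ to asymptotically about $0.30\log m$. For $\delta=1/4$, the current result alone achieves the factor $2$, and no bounded memory achieves a smaller factor.

## 6 Conclusion

The vector of past sample values in IPL can be replaced by $k_m$ numbers, where $k_m$ counts the large canonical correlations between the residuals and the future noise. This holds for exact learning and for every variance tolerance, with singular noise and dependent sampling functions allowed. The resulting memory is the minimum at every step. When input-dependent storage is counted too, we found the minimum for exact learning under nonsingular noise. We have not determined that total minimum for $\kappa>1$.

## Appendix

### A Proof of Lemma 1

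(i) We have $B_0=\{0\}$ and $B_m=B_{m+1}\cap\{\phi_{m+1}\}^\perp$. The space $\mathcal N(A_m^*)\times\{0\}$ has codimension at most one in $\mathcal N(A_{m+1}^*)$. The codimension is zero if $\psi_{m+1}\notin\mathcal R(A_m^*)$.

(ii) The condition $\omega\perp Z_m$ means $T_m\omega\perp\mathcal N(A_m^*)$, that is, $T_m\omega\in\mathcal R(A_m)$. Hence $T_m$ induces an isomorphism from $Z_m$ onto $(\mathcal R(A_m)+\mathcal R(T_m))/\mathcal R(A_m)$.

(iii) The constraint $XA_m=P_m$ fixes $X$ on $\mathcal R(A_m)$. By (ii), it fixes $XT_m$ on $Z_m^\perp$ and leaves it free on $Z_m$. The norm $\|XT_m\|_{\rm HS}$ is therefore least exactly when $XT_m$ vanishes on $Z_m$. ■

### B Proof of Lemma 2

The first statement follows from Lemma 1(i).

The operators $P_{Z_m}:B_m\to Z_m$ and $P_{B_m}:Z_m\to B_m$ are adjoint, and the latter has squared singular values $1-\rho_{m,j}^2$. So the form

$$q(\omega)=\kappa\|P_{Z_m}\omega\|^2-\|\omega\|^2$$

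on $B_m$ has exactly $\ell_m-k_m$ nonnegative eigenvalues. Split $B_m=B^+\oplus B^0\oplus B^-$ according to the signs of the eigenvalues. Then $q(\omega)=|\omega^+|^2-|\omega^-|^2$ for suitable Euclidean norms on $B^\pm$.

If $D$ is admissible, then $\omega^+\mapsto\omega^-$, for $\omega\in D$, is a well-defined contraction on a subspace of $B^+$. Extend it by zero on the orthogonal complement with respect to $|\cdot|$. The graph of this extension, plus $B^0$, is admissible, contains $D$, and has dimension $\ell_m-k_m$.

Finally, if $D$ is admissible at time $m+1$, then $D\cap B_m\cap(Z_{m+1}\ominus Z_m)^\perp$ is admissible at time $m$. Its codimension in $D$ is at most two. ■

### C Proof of Lemma 3

Injectivity follows from (5). A vector of $Z_m$ is orthogonal to $D$ exactly when it is orthogonal to $P_{Z_m}D$, which gives the decomposition.

Fix $g\in H$. By Lemma 1(iii),

$$T_m^*X^*g=a+e,\qquad a=T_m^*X_m^*g\in Z_m^\perp,\qquad e\in Z_m .$$

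This vector is orthogonal to $S$, so $e=P_{Z_m}\omega$ for some $\omega\in D$. It is also orthogonal to $\omega$. Using (5), we obtain

$$\|e\|^2=|\langle a,\omega-e\rangle|\le\|a\|\sqrt{\kappa-1}\,\|e\|.$$

Hence $\|a+e\|^2\le\kappa\|a\|^2$, which is the operator inequality. If $\kappa=1$, then $e=0$. ■

### D Proof of Lemma 4

Write $\hat f_m=F(y^{(m)})$. Take $f=0$ in (3) and let $\sigma\to0$. Fatou's lemma gives $F(0)=0$.

Now take $f=\sigma g$, divide (3) by $\sigma^2$, and apply Fatou's lemma again. This gives

$$\|(\hat X_mA_m-P_m)g\|^2+J[\hat X_m]\le\kappa J_m\qquad\text{for all }g\in H.$$

Scaling $g$ proves the first two claims. By the chain rule, $\hat X_M$ depends on the first $m$ coordinates of its argument only through $Y_m$. Moreover, $Y_m$ does not depend on the later sampling functions. This proves the last claim, and it gives $d_m\ge\operatorname{rank}\hat X_m\ge r_m$. ■

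### E Proof of Lemma 5

Scale $u,g,\varepsilon$ so that $\|g\|=1$. Put $u_i=0$ for $i>m$, and define

$$a_i=u_i-\langle\varepsilon,\phi_i\rangle\qquad(i\ge1).$$

Then $a_i=\langle g,\psi_i\rangle$ for $i\le m$. Let $g,h_1,\dots,h_p$ be an orthonormal basis of $V=\mathcal R(A_m^*)+\mathbb Kg$.

*Step 1: a continuation of the inputs.* Suppose that $M\ge m$ and $w\in\mathbb K^M$ satisfy $\langle a^{(M)},w\rangle=1$. For $t>0$, set

$$\psi_i=\overline{a_i}\,g\quad(m<i\le M),\qquad \psi_{M+j}=\overline{a_{M+j}}\,g+th_j\quad(1\le j\le p).$$

With $M'=M+p$, we have $A_{M'}g=a^{(M')}$. Define $F_t:\mathbb K^{M'}\to V$ by

$$F_ty=\langle y^{(M)},w\rangle g+t^{-1}\sum_{j=1}^p y_{M+j}h_j .$$

Let $\Theta_t$ be the restriction of $F_tA_{M'}$ to $V$. As $t\to\infty$, it tends to the invertible map

$$g\mapsto g,\qquad h_j\mapsto h_j+\langle A_Mh_j,w\rangle g .$$

Also, $F_tT_{M'}\to g\otimes\overline{T_M^*w}$. For large $t$, therefore, $\mathcal R(A_{M'}^*)=V$, and $\Theta_t^{-1}F_t$ satisfies the constraint of projection learning. Consequently

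$$\limsup_{t\to\infty}J_{M'}\le\|T_M^*w\|^2.\tag{16}$$

*Step 2: comparison with the learner.* Call $\chi\in G$ *compatible* if, for some $\lambda\in\mathbb K$,

$$\langle\chi,\phi_i\rangle=a_i-\lambda u_i\qquad\text{for all }i .$$

For large $t$, Lemma 4 gives $\hat X_{M'}a^{(M')}=g$ and $\hat X_{M'}u^{(M')}=0$. A compatible $\chi$ thus satisfies $\hat X_{M'}T_{M'}\chi=g$. Hence

$$1\le J[\hat X_{M'}]\,\|\chi\|^2\le\kappa J_{M'}\|\chi\|^2 .$$

By (16) and homogeneity in $w$,

$$|\langle a^{(M)},w\rangle|\le\sqrt\kappa\,\|\chi\|\,\|T_M^*w\|\tag{17}$$

for all $M\ge m$, all $w\in\mathbb K^M$ and all compatible $\chi$.

*Step 3: the vector $\omega$.* The vector $-\varepsilon$ is compatible, with $\lambda=1$. The vectors $T_M^*w$ are dense in $G$. By (17) and the Riesz theorem, there is $\alpha\in G$ with $\langle\alpha,\phi_i\rangle=a_i$ for all $i$. Inequality (17) then says that $\|\alpha\|^2\le\kappa\|\chi\|^2$ for every compatible $\chi$.

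Put $\omega=\alpha+\varepsilon$. Then $\langle\omega,\phi_i\rangle=u_i$ for all $i$, so $\omega\in B_m$ and $T_m\omega=u$. If $\alpha=0$ or $\omega=0$, the required bound is immediate.

Otherwise, let $s$ be the sine of the angle between the lines $\mathbb K\alpha$ and $\mathbb K\omega$. Every vector $\alpha-\lambda\omega$ is compatible, and the least of their norms is $s\|\alpha\|$. Hence $\kappa s^2\ge1$, and

$$\|\varepsilon\|=\|\omega-\alpha\|\ge s\|\omega\|\ge\|\omega\|/\sqrt\kappa.\qquad■$$

### F Proof of Lemma 6

*Upper bound.* This is the easy half of the Helson–Szegő argument. Put $w=|1-z|^{-2\delta}$ on the unit circle. A covariance between a future and a past linear combination has the form $\int pq\,w$, where $p,q$ are polynomials and $p(0)=0$. The two variances are $\int|p|^2w$ and $\int|q|^2w$.

The function $(1-z)^{-2\delta}=we^{i\vartheta}$ lies in the Hardy space $H^1$, and $|\vartheta|\le\pi|\delta|$. Thus $\int pq\,we^{i\vartheta}=0$, and

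$$\int pq\,w=\int pq\,w\,(1-e^{i\vartheta}\cos\pi\delta).$$

Since $|1-e^{i\vartheta}\cos\pi\delta|\le|\sin\pi\delta|$, the Cauchy–Schwarz inequality gives the bound.

*An explicit matrix.* Extend the noise to all integer times. By time reversal, the $\rho^0_{m,j}$ are the canonical correlations between $(n_1,\dots,n_m)$ and $(n_i)_{i\le0}$. Write

$$(1-z)^\delta=\sum_l a_lz^l,\qquad (1-z)^{-\delta}=\sum_l c_lz^l .$$

Then $n_i=\sum_lc_l\epsilon_{i-l}$ with orthonormal $\epsilon_i$. Since $(1-z)^{-\delta}$ is outer, $(n_i)_{i\le0}$ and $(\epsilon_i)_{i\le0}$ have the same closed span.

For $0\le j<N$, we use the classical partial convolution identity

$$N\sum_{l=0}^ja_lc_{N-l}=-\delta^{-1}(j+1)a_{j+1}\,(N-j)c_{N-j}.$$

It follows by taking differences in $j$ and using $(j+1)a_{j+1}=(j-\delta)a_j$ and $(j+1)c_{j+1}=(j+\delta)c_j$. It gives

$$\sum_{l=0}^ja_ln_{j+1-l}=\epsilon_{j+1}+\sum_{i\ge0}W_{ji}\epsilon_{-i},\qquad
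W_{ji}=\frac{\sin\pi\delta}{\pi}\,\frac{\Gamma(j+1-\delta)\,\Gamma(i+1+\delta)}{j!\;i!\;(i+j+1)},$$

where $\Gamma$ now denotes the gamma function.

For $0\le j<m$, the left sides form a basis of the span of $n_1,\dots,n_m$. So the squared canonical correlations are $s^2/(1+s^2)$, where $s$ runs over the singular values of the first $m$ rows of $W$. These rows are independent, because $W$ is a diagonally scaled Hilbert matrix. Hence all the correlations are positive. Also, $k_m^0$ is the number of these singular values above $\sqrt{\kappa-1}$.

*Asymptotics.* We compare with a convolution operator, as is customary for the Hilbert matrix (cf. Widom, 1966). On $[1,\infty)\times(0,\infty)$, let $\tau(x,y)=W_{\lfloor x\rfloor-1,\lfloor y\rfloor-1}$ for $y\ge1$, and let $\tau=0$ for $y<1$. Restricted to $x<m+1$, this kernel has the same nonzero singular values as the first $m$ rows of $W$. Put

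$$\tau_0(x,y)=\frac{\sin\pi\delta}\pi\,\frac{(y/x)^\delta}{x+y}.$$

Stirling's formula gives $|\tau-\tau_0|\le C|\tau_0|(1/x+1/y)$ for $x,y\ge1$. Because $|2\delta|<1$, we have $\int_0^\infty\tau_0^2\,dy=O(1/x)$ and $\int_0^\infty\tau_0^2\,dx=O(1/y)$. For the same reason, $\tau_0$ is square integrable on $x\ge1$, $y<1$. Thus $\tau-\tau_0$ is a Hilbert–Schmidt kernel.

For each $\gamma>0$, this difference is therefore a finite-rank operator plus one of norm at most $\gamma$. Restricting $x$ increases neither the rank nor the norm. So the counting functions of the singular values of $\tau$ and $\tau_0$ agree, uniformly in $m$, up to a shift of $\gamma$ in the threshold and an error $O_\gamma(1)$.

The unitary substitution $x=e^s$, $y=e^t$ turns $\tau_0$ into convolution with

$$\frac{\sin\pi\delta}{\pi}\,\frac{e^{-\delta s}}{2\cosh(s/2)},$$

with output restricted to $0\le s<\log(m+1)$. The Fourier transform of this function is $\sin\pi\delta/\cos\pi(\delta+i\xi)$. Its squared modulus is

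$$b(\xi)=\frac{\sin^2\pi\delta}{\cosh^2\pi\xi-\sin^2\pi\delta}.$$

The squared singular values are thus the eigenvalues of the Fourier multiplier $b$, compressed to an interval of length $\Lambda=\log(m+1)$.

We now use the theorem of Kac, Murdock and Szegő (1953; see also Grenander & Szegő, 1958). Let $b$ be a real even Schwartz function, and let $\lambda>0$ be such that $\{b=\lambda\}$ is a null set. Then the number of eigenvalues of the compression above $\lambda$ is

$$\frac{\Lambda}{2\pi}\,|\{b>\lambda\}|+o(\Lambda).$$

In our case, $|\{b>\lambda\}|$ is continuous in $\lambda>0$ and equals $2\pi c(\delta,\kappa)$ at $\lambda=\kappa-1$. Letting $m\to\infty$ and then $\gamma\to0$ proves the limit. ■

### G Proof of Lemma 7

We use geometrically spaced zeros and poles, as in Oustaloup et al. (2000). Put

$$h=\tfrac14\log\kappa,\qquad x=|1-e^{i\theta}|^2\in[0,4],\qquad s_j=\log(4/h)-jh .$$

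For an integer $p$ to be chosen, let $t=e^{s_p}$ and

$$R(x)=\prod_{j=1}^p\frac{x+e^{s_j+|\delta|h}}{x+e^{s_j}},\qquad \tilde w=e^{-\delta s_0}R^{\operatorname{sgn}\delta}.$$

The derivative of $g(s)=\log(x+e^s)$ is nondecreasing and lies in $[0,1]$. Applying the mean value theorem on each interval $[s_j,s_{j-1}]$ and summing, we get

$$\bigl|\log R-|\delta|\,(g(s_0)-g(s_p))\bigr|\le|\delta|h .$$

Also $|g(s_0)-s_0|\le h$. Hence $\tilde w$ is within a factor $e^h$ of $(x+t)^{-\delta}$.

Next, $\|(x+t)^{-\delta}-x^{-\delta}\|_{L^1(d\theta)}=O(t^\gamma)$ for some $\gamma>0$. For $\delta<0$, the difference is at most $t^{|\delta|}$. For $\delta>0$, it is at most $t^\gamma x^{-\delta-\gamma}$ for any $0<\gamma<1/2-\delta$. The $M\times M$ Toeplitz matrices of these two functions therefore differ by $O(Mt^\gamma)$ in norm.

Since $x^{-\delta}\ge x/8$, comparison with the second-difference matrix shows that the least eigenvalue of $Q_M$ is at least $1/(2(M+1)^2)$. So some $p=O_{\delta,\kappa}(\log M)$ makes the two Toeplitz forms agree within a factor $e^h$. The covariance with density $\tilde w$ then satisfies

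$$e^{-2h}Q_M\le\tilde Q_M\le e^{2h}Q_M ,$$

and the same holds for the leading blocks.

Finally, $\tilde w$ is positive, and it is a constant plus a linear combination of $p$ functions $1/(x+t_j)$ with $t_j>0$. Each of these has Fourier coefficients proportional to $\lambda_j^{|i|}$ for some $\lambda_j\in(0,1)$. It contributes rank one to every past–future block, so $\tilde p_m\le p$. ■
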